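# The width of graded proofs in the fuzzy logic of probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hájek, Godo and Esteva showed that graded proofs in their logic $FP$ yield the best probability bounds that follow from given premises. We ask how many different probabilities one line of such a proof must mention, and call this number the width. For $n$ premises of the form $P(\varphi)\ge r$ and a conclusion of the same form, width $\log_2 n+O(1)$ always suffices, and width $\log_2 n-\log_2\log_2 n-3$ is sometimes necessary. The lower bound allows arbitrary auxiliary events and arbitrarily long proofs, and it holds even if the best bound only has to be approached. At some width $\log_2 n-O(\log\log n)$, a consistent theory can force probability 1 while proofs give no positive bound at all. If the premises are bounds on conditional probabilities, the worst-case width is $\Theta(n)$.

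## 1 Introduction

In [Hájek, Godo and Esteva, 1995], cited below as [HGE], the probability of a crisp formula $\varphi$ is read as the truth degree of a fuzzy atom $f_\varphi$. The main theorem there says that the provability degree of $f_\varphi$ is the best lower bound on $P(\varphi)$ implied by the premises. It places no restriction on the formulas used along the way. Here we determine, up to a lower-order term, how far the number of atoms in those formulas can be restricted.

### Local rules and global completeness

Many systems propagate probability intervals by rules that involve a few events at a time, for instance [Amarger, Dubois and Prade, 1991; Frisch and Haddawy, 1994]. Such rules generally miss the best bounds. See [Lukasiewicz, 1999] for a discussion and for complete methods on trees.

Complete calculi allow compound statements about any number of probabilities. This holds for $FP$ and for the calculus of [Fagin, Halpern and Megiddo, 1990]. Later work treats their complexity [Hájek and Tulipani, 2001] and their mutual translations and proof theory [Baldi, Cintula and Noguera, 2020]. We know of no published determination of the width they need.

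### How many probabilities must one line mention?

Adding up $n$ premises in the obvious way produces a line with about $n$ atoms. We show that about $\log_2 n$ atoms are enough, whatever the multipliers in the sum, and that this is asymptotically optimal. The three logics of [HGE] behave differently:

| Logic | The $n$ premises are bounds on | Worst-case width for a conclusion $f_\varphi$ |
|---|---|---|
| $FPS$ | necessities | at most 3 |
| $FP$ | probabilities | $(1+o(1))\log_2 n$ |
| $FP^+$ | conditional probabilities | $\Theta(n)$ |

The first row is a routine consequence of possibilistic logic. The other two are our results.

### How can all narrow proofs be excluded?

An atom may concern any Boolean function of all the variables, and a provability degree is a supremum over proofs of unbounded length. An invariant that loses a little at each inference is therefore of no use.

We construct families of probabilities that agree exactly on small sets of events. They are winning strategies in an existential pebble game, as used for resolution width in [Atserias and Dalmau, 2008]. The difficulty is to keep the probabilities nonnegative throughout an infinite play. For this we adapt the theorem that successive projections onto finitely many affine subspaces stay bounded [Aharoni, Duchet and Wajnryb, 1984; Meshulam, 1996]; see also [Kirchheim, Kopecká and Müller, 2009]. Our maps are projections followed by translations, so they could also drift. Counting and expansion arguments exclude the drift.

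Section 2 defines width and gives the elementary upper bound. Section 3 treats $FP$, Section 4 the other two logics, and Section 5 lists what remains open.

## 2 Graded proofs and their width

**2.1 The logics.** Formulas of $FP$ are built from atoms $f_\varphi$ and rational truth constants by Łukasiewicz's connectives. A graded formula $(\Phi,r)$, with $r$ rational, says that $\Phi$ has value at least $r$. The rules are graded modus ponens and truth constant introduction. The axioms are those of Rational Pavelka's Logic $RPL$ and, in degree 1,

- (FP1) $f_\varphi$, for each classical axiom $\varphi$;
- (FP2) $f_{\varphi\to\psi}\to(f_\varphi\to f_\psi)$;
- (FP3) $f_{\neg\varphi}\leftrightarrow\neg f_\varphi$;
- (FP4) $f_{\varphi\vee\psi}\leftrightarrow[(f_\varphi\to f_{\varphi\wedge\psi})\to f_\psi]$.

The logics $RPL^+$ and $FP^+$ add the product connective $\otimes$. Throughout, $T$ is a finite set of graded premises added to the logic. A *bound* is a premise $(f_\varphi,r)$. Upper bounds are expressed using $\neg\varphi$.

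We use three known results.

**(C1)** In $RPL$ and $RPL^+$, the provability degree $|\Phi|_T$ is the infimum of the values of $\Phi$ in the models of $T$. The models of (FP1)–(FP4) are the evaluations $e_P(f_\varphi)=P(\varphi)$, where $P$ is a probability [HGE, 2.2, 3.4, 4.2].

**(C2)** If an $RPL$ formula has value 1 whenever finitely many others have value 1, then it is derivable from them in degree 1 [Hájek, 1998, §3.3].

**(C3)** If $\ell$ is an affine function with integer coefficients, then $\max(0,\min(1,1+\ell))$ is the truth function of a formula in the same variables [McNaughton, 1951].

By (C3), each rational linear inequality between atoms is expressed by a formula that has value 1 exactly when the inequality holds. To *prove the inequality* means to prove this formula in degree 1. The two rules convert $(f_\varphi,r)$ into $(\bar r\to f_\varphi,1)$ and back, so we identify a bound with the inequality $f_\varphi\ge r$.

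**2.2 Definition.** A graded proof has *width $k$* if each of its lines contains at most $k$ distinct atoms. We write $|\Phi|^k_T$ for the supremum of the $r$ such that $(\Phi,r)$ has a proof of width $k$ from $T$, with $\sup\emptyset=0$.

**2.3 Lemma.** Suppose that $\Phi_1,\dots,\Phi_j$ have proofs of width $k$ in degree 1. Suppose that they and $\Psi$ are $\otimes$-free and contain at most $k$ atoms altogether. If every evaluation giving all $\Phi_i$ the value 1 gives $\Psi$ the value 1, then $\Psi$ has a proof of width $k$ in degree 1.

*Proof.* Take the derivation given by (C2) and replace all other atoms by $\bar0$. □

We use this lemma without further mention.

**2.4 Lemma.** A rational linear inequality in $m$ atoms that holds for all probabilities has a proof of width $m+O(1)$.

*Proof.* Following a classical proof with (FP1) and (FP2) gives $f_\varphi=1$ in width 3 for every tautology $\varphi$. Hence $f_\varphi\le f_\psi$ is provable in width 3 whenever $\varphi$ entails $\psi$, and (FP3) gives $f_{false}=0$. For incompatible $\varphi,\psi$ we obtain $f_{\varphi\wedge\psi}=0$ and $f_\psi\le 1-f_\varphi$. Then (FP4) gives $f_{\varphi\vee\psi}=f_\varphi+f_\psi$ in constant width.

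Write the inequality as $\sum_{i=0}^m c_if_{\varphi_i}\ge0$, with $\varphi_0=true$. Let $\chi_1,\dots,\chi_N$ be the satisfiable conjunctions that decide every $\varphi_i$. Put $\theta_0=false$ and $\theta_j=\chi_1\vee\dots\vee\chi_j$. We prove $\sum_i c_if_{\varphi_i\wedge\theta_j}\ge0$ by induction on $j$.

For $j=0$ all the atoms vanish. Let $\delta_{ij}$ be 1 if $\chi_j$ entails $\varphi_i$, and 0 otherwise. In the inequality for $j-1$, replace the atoms one at a time using
$$f_{\varphi_i\wedge\theta_{j-1}}=f_{\varphi_i\wedge\theta_j}-\delta_{ij}f_{\chi_j}.$$
Validity gives $\sum_i c_i\delta_{ij}\ge0$, so the inequality for $j$ follows. Finally, $\theta_N$ is a tautology. □

**2.5 Corollary.** In $FP$ and $FP^+$, if $T$ and $\Phi$ contain $m$ atoms altogether, then $|\Phi|_T^k=|\Phi|_T$ for some $k=m+O(1)$.

*Proof.* The values that probabilities give to these atoms form a rational polytope. Prove its defining inequalities by Lemma 2.4. Apply (C1) to these inequalities together with $T$, replacing all other atoms by $\bar0$. □

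## 3 The width of probabilistic completeness

We begin with the upper bound. The premises are fed into a queue at rates proportional to their multipliers, and the length of the queue is stored in binary. Keeping partial sums close to a straight line is the idea behind the use of Steinitz's lemma in [Eisenbrand and Weismantel, 2018].

Let $1_\varphi$ be the indicator function of $\varphi$. Let $Q$ be a function of finitely many crisp variables, with values in $\{0,\dots,2^m-1\}$. Choose crisp formulas $\beta_j$ expressing its binary digits, and put
$$[Q]=\sum_{j<m}2^jf_{\beta_j}.$$

**3.1 Lemma.** Suppose that $Q$ and $Q'=Q+1_\psi$ both take values in $\{0,\dots,2^m-1\}$. In a proved linear inequality with boundedly many other atoms, $[Q]+f_\psi$ can be replaced by $[Q']$, or conversely, in width $m+O(1)$.

*Proof.* Define the carries by $\psi_0=\psi$ and $\psi_{j+1}=\psi_j\wedge\beta_j$, and let $\beta'_j$ be the digits of $Q'$. The identities
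$$f_{\beta_j}+f_{\psi_j}=f_{\beta'_j}+2f_{\psi_{j+1}},\qquad f_{\psi_m}=0$$
have proofs of constant width by Lemma 2.4. Apply them in order, or in reverse order. Each intermediate expression contains $m$ digits and one carry. □

**3.2 Theorem.** If $T$ consists of $n$ bounds, then $(f_\varphi,|f_\varphi|_T)$ has a proof of width $\log_2 n+O(1)$, for every crisp $\varphi$.

*Proof.* Let the premises be $(f_{\varphi_i},r_i)$. Put $\varphi_0=\neg\varphi$ and $r=|f_\varphi|_T$. By (C1) and linear programming duality, $r$ is rational and there are nonnegative integers $a_0,\dots,a_n,B$ such that
$$S:=\sum_{i=0}^n a_i1_{\varphi_i}\le B$$
everywhere, and one of the following holds:

- $T$ is consistent, $a_0>0$, and $B-\sum_{i\ge1}a_ir_i=a_0(1-r)$;
- $T$ is inconsistent, $a_0=0$, and $B<\sum_{i\ge1}a_ir_i$.

Put $N=\max_i a_i$. For $0\le t\le N$ define
$$S_t=\sum_i\lceil ta_i/N\rceil 1_{\varphi_i},\qquad B_t=\lfloor tB/N\rfloor .$$
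Start with $Q=0$. In round $t$, add one by one the indicators whose coefficients increase from $S_{t-1}$ to $S_t$. There are at most $n+1$ of them. Then perform $Q\mapsto\max(0,Q-1)$ exactly $B_t-B_{t-1}$ times. By induction, the function at the end of round $t$ is
$$Q_t=\max_{0\le s\le t}\big[(S_t-B_t)-(S_s-B_s)\big].$$

The function $S_t-B_t$ exceeds $\frac tN(S-B)$ by an amount in $[0,n+2]$, and by zero when $t=N$. Since $S\le B$, we get $Q_t\le n+2$ and $Q_N=0$. So all intermediate functions are at most $2n+3$, and they have $\log_2n+O(1)$ digits.

We maintain a proved inequality $[Q]\ge\rho+af_{\varphi_0}$, starting with $\rho=a=0$ and using Lemma 3.1 at each step.

- Adding $1_{\varphi_i}$ with $i\ge1$ increases $\rho$ by $r_i$.
- Adding $1_{\varphi_0}$ increases $a$ by 1.
- A subtraction decreases $\rho$ by 1. Here we use $Q+1_{Q=0}=\max(0,Q-1)+1_{true}$ and both directions of the lemma.

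We end with $0\ge\sum_{i\ge1} a_ir_i-B+a_0f_{\neg\varphi}$. In the first case, (FP3) gives $f_\varphi\ge r$. In the second case the inequality is false, and $f_\varphi\ge1$ follows. □

For the lower bound we need a semantics for narrow proofs.

**3.3 Definition.** A *$k$-local model* $M$ assigns a nonempty set $M(X)$ of probabilities to each set $X$ of at most $k$ crisp formulas. Whenever $X\subseteq Y$, the sets $M(X)$ and $M(Y)$ must have the same set of restrictions to $X$. A graded formula $(\Phi,r)$ with atoms $\{f_\varphi:\varphi\in X\}$ *holds* in $M$ if $e_P(\Phi)\ge r$ for every $P\in M(X)$.

**3.4 Lemma.** If the premises of $T$ hold in a $k$-local model, then so does every line of a proof of width $k$ from $T$, in $FP$ or $FP^+$.

*Proof.* The axioms hold under every probability. The atoms of an inference all occur in one of its lines, so they are indexed by a set $Y$ of size at most $k$. Every $P\in M(Y)$ satisfies the hypotheses of the inference, and hence its conclusion. Restrict to the atoms of the conclusion. □

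**3.5 Setting.** Let $\Omega$ be a finite set of Boolean evaluations, and let $\mu$ be a strictly positive probability on it. Give $\mathbb R^\Omega$ the standard scalar product.

For $|X|\le k$, let $V_X$ be the span of $1$ and the functions $1_\varphi$ with $\varphi\in X$. Call these spaces *small*. There are finitely many, and each function in a small space takes at most $2^k$ values.

Let $\gamma_1,\dots,\gamma_n\in\mathbb R^\Omega$, with $n>3$, have $\mu$-expectation zero. Assume that $\sum_i\gamma_i=0$ is, up to a factor, their only linear relation. Let $L$ be the span of $1,\gamma_1,\dots,\gamma_n$. If $g=c+\sum_i\lambda_i\gamma_i$, we call $\lambda$ a *coefficient vector* of $g$. It is unique up to adding the same number to all entries.

A *chain* is a sequence $g_0,\dots,g_m$ in which any two consecutive terms lie in a common small space and differ by an element of $L$. Consider two conditions.

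**(A)** Every $g\in L$ that lies in a small space has a coefficient vector $\lambda(g)$ with fewer than $n/3$ nonzero entries.

**(B)** For every chain, $\sum_t\lambda(g_t-g_{t-1})$ has a zero entry.

The vector in (A) is unique. It is also linear in $g$ on $V\cap L$ for each small $V$, because $\lambda(g)+\lambda(g')-\lambda(g+g')$ is a constant vector with a zero entry.

Let a bar denote orthogonal projection onto $L^\perp$. Thus $\dim\bar V\le k$ for small $V$. Choose $\beta,\kappa\ge1$ such that:

- (i) $|\lambda_i-\lambda_j|\le\beta\|g\|$ for every coefficient vector of every $g\in L$;
- (ii) for small $V$, each $u\in\bar V$ equals $\bar g$ for some $g\in V$ with $\|g\|\le\kappa\|u\|$;
- (iii) for small $V_0,\dots,V_m$ and $h\in\bar V_0$, we have $\operatorname{dist}(h,\bigcap_t\bar V_t)\le\kappa\max_t\operatorname{dist}(h,\bar V_t)$.

Such constants exist because norms on a finite-dimensional space are equivalent and there are finitely many small spaces.

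**3.6 Lemma.** Assume (A) and (B). Put $R=\beta(4\kappa)^{(k+2)^2}$, and let $0<\varepsilon\le\min_\omega\mu(\omega)/R$. There is a $k$-local model $M$, consisting of probabilities on $\Omega$, such that whenever $P\in M(X)$ and $\gamma_i\in V_X$,
$$E_P\gamma_i=0\quad\text{if } i<n,\qquad E_P\gamma_i=\varepsilon\quad\text{if } i=n.$$

No single probability has all these expectations, since $\sum_i\gamma_i=0$.

*Proof.*

**(1) States and moves.** Put $\tau(g)=\lambda(g)_n$. For small $V$, this is a linear functional on $V\cap L$, of norm at most $\beta$ by (i). Fix an extension $a_V$ to $V$ with the same norm.

A *state* is a pair $(V,h)$ with $V$ small and $h\in\bar V$. It represents the functional $a_V+\langle h,\cdot\rangle$ on $V$, which also extends $\tau$.

Let $V\subseteq V'$ be small. On $V$, the difference $a_{V'}-a_V$ vanishes on $V\cap L$. It therefore equals $\langle b,\cdot\rangle$ for a unique $b\in\bar V$, and $\|b\|\le2\beta\kappa$ by (ii). Let $\Pi_V$ be the orthogonal projection onto $\bar V$. We allow the *moves*
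$$(V',h)\longmapsto(V,\Pi_Vh+b),\qquad (V,h)\longmapsto(V',\Pi_{V'}h-b).$$
In the second move $\Pi_{V'}h=h$. In both moves, the functional on the larger space extends the one on the smaller space.

A *walk* $\pi=(V_0,\dots,V_m)$ is a sequence of small spaces in which consecutive terms are comparable under inclusion. Its moves compose to a map $h\mapsto F_\pi h+d_\pi$, where $F_\pi=\Pi_{V_m}\cdots\Pi_{V_1}$. Put $U_\pi=\bigcap_t\bar V_t$. We shall bound $d_\pi$ independently of $m$.

**(2) There is no drift along $U_\pi$.** Let $u\in U_\pi$ be a unit vector. Choose $g_t\in V_t$ with $\bar g_t=u$ and $\|g_t\|\le\kappa$. These form a chain. Let $c_t$ be the functionals obtained along the walk from the state $(V_0,0)$. The extension property gives
$$c_t(g_t)-c_{t-1}(g_{t-1})=\tau(g_t-g_{t-1}).$$
The sum of the right sides is the last entry of a coefficient vector of $g_m-g_0$. By (B) that vector has a zero entry, so by (i) the sum has absolute value at most $2\beta\kappa$. The sum of the left sides is
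$$\langle d_\pi,u\rangle+a_{V_m}(g_m)-a_{V_0}(g_0).$$
Hence the component of $d_\pi$ in $U_\pi$ has norm at most $4\beta\kappa$.

**(3) All walks are bounded.** Put $A_i=(4\kappa)^i$, $B_0=4\beta\kappa$ and $B_i=A_i^2B_{i-1}$. We claim that if $\pi$ has no moves, or if $\dim U_\pi\ge k+1-i$, then
$$\|h-F_\pi h\|\le A_i\sqrt{\|h\|^2-\|F_\pi h\|^2}\quad(h\in\bar V_0),\qquad \|d_\pi\|\le B_i. \tag{$*$}$$

For $i=0$ only walks without moves qualify, and the claim is trivial. For the induction step, let $\pi$ have at least one move, and let $U=U_\pi$ have dimension $k+1-i$.

Repeatedly cut off the shortest initial piece that has at least one move and has intersection $U$. Consecutive pieces share an endpoint. Call these pieces *segments*. The induction hypothesis applies to every proper initial part of a segment, and to the final remainder.

Consider a segment $\sigma$ and a vector $h$ in the projection $\bar V$ of its first space. Put $\Delta=\|h\|^2-\|F_\sigma h\|^2$. By induction, all the successive projections of $h$ except possibly the last are within $A_{i-1}\sqrt\Delta$ of $h$. By Pythagoras' theorem, the last projection moves the vector by at most $\sqrt\Delta$. So (iii) gives
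$$\operatorname{dist}(h,U)\le\kappa(A_{i-1}+1)\sqrt\Delta\le\tfrac12A_i\sqrt\Delta. \tag{$**$}$$

All the projections in $\pi$ fix $U$ pointwise and preserve $U^\perp$. Thus $\|h-F_\pi h\|\le2\operatorname{dist}(h,U)$. Projections do not increase norms, so $(**)$ for the first segment proves the first half of $(*)$.

For $h\perp U$, inequality $(**)$ also gives
$$\|F_\sigma h\|\le(1-2/A_i^2)\|h\|.$$
Moreover $\|d_\sigma\|\le B_{i-1}+2\beta\kappa\le\frac32B_{i-1}$. Run the walk from $h=0$. Summing a geometric series, the component orthogonal to $U$ has norm at most $\frac34A_i^2B_{i-1}$ at the end of each segment. The remainder adds at most $B_{i-1}$. By (2), the component in $U$ also has norm at most $B_{i-1}$. Therefore
$$\|d_\pi\|\le(\tfrac34A_i^2+2)B_{i-1}\le B_i,$$
which proves the claim.

**(4) The model.** Consider all states reachable from $(V_\emptyset,0)$. Their functionals have norm at most $\beta+B_{k+1}\le R$. Such a functional $c$ vanishes at $1$, so it is represented by a vector $z$ with $\sum_\omega z(\omega)=0$ and $\|z\|\le R$. Then $\mu+\varepsilon z$ is a probability.

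Let $M(X)$ consist of the probabilities on $\Omega$ whose expectation on $V_X$ is $E_\mu+\varepsilon c$, for some reachable functional $c$ on $V_X$. These sets are nonempty. The two kinds of move give the agreement required in 3.3. Finally, $\lambda(\gamma_i)$ is the $i$th unit vector, which gives the stated expectations. □

**3.7 Theorem.** For every $k\ge1$ there are a consistent theory $T$ of $6k2^k$ bounds and a crisp $\varphi$ such that $|f_\varphi|^k_T<|f_\varphi|_T$.

*Proof.* Put $K=2^k$ and $n=6kK$. Let $\eta$ say that exactly half of $p_1,\dots,p_n$ are true, and let
$$T=\{(f_\eta,1)\}\cup\{(f_{p_i},\tfrac12):i<n\},\qquad\varphi=\neg p_n.$$
Let $\Omega$ be the set of $x\in\{0,1\}^n$ with $n/2$ ones, with all other variables fixed arbitrarily. Let $\mu$ be uniform on $\Omega$. It is a model of $T$, and every model satisfies $\sum_iP(p_i)=n/2$. Hence $|f_\varphi|_T=\frac12$.

Take $\gamma_i=x_i-\frac12$. Exchanging a one and a zero in positions $i,j$ changes $\sum_l\lambda_l\gamma_l$ by $\pm(\lambda_i-\lambda_j)$. So the $\gamma_i$ have only the required relation, and we may take $\beta=2$. It is enough to verify (A) and (B), since Lemmas 3.6 and 3.4 then give $|f_\varphi|^k_T\le\frac12-\varepsilon$.

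*Condition (A).* Let $g\in L$ take at most $K$ values, and let $\lambda$ be a coefficient vector of $g$. There cannot be $K$ disjoint pairs $\{i,j\}$ with $\lambda_i\ne\lambda_j$. Otherwise we could put a one at the smaller entry of each pair and a zero at the larger, and exchange the pairs one at a time, obtaining $K+1$ values.

Outside a maximal family of such pairs, all entries are equal. There are at least $n-2K\ge K$ of these entries, and we may take them to be zero. Then there are fewer than $K$ nonzero entries, since $K$ of them could be paired with zeros.

*Condition (B).* Given a chain, put $\Lambda_t=\sum_{s\le t}\lambda(g_s-g_{s-1})$. This is a coefficient vector of $g_t-g_0$. It starts at zero and changes in fewer than $K$ entries at each step. Suppose that $\Lambda_m$ has no zero entry.

For $j=1,\dots,k$, let $t_j$ be the first time at which $\Lambda_t$ has at least $2K$ nonzero entries outside $S_1\cup\dots\cup S_{j-1}$. Let $S_j$ be the set of these positions. Then $2K\le|S_j|<3K$, so all $k$ choices are possible and the $S_j$ occupy at most $n/2$ positions. By construction, $\Lambda_{t_j}$ is supported in $S_1\cup\dots\cup S_j$.

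For each $j$, choose $2K+1$ assignments on $S_j$ that give different values to $\sum_{i\in S_j}\Lambda_{t_j,i}x_i$. They are obtained by starting from the minimizing assignment and flipping one bit at a time. Every combination of these assignments extends to a point of $\Omega$. If two combinations first differ on $S_j$, the corresponding points give different values to $g_{t_j}-g_0$.

Thus $(g_0,g_{t_1},\dots,g_{t_k})$ takes at least $(2K+1)^k>K^{k+1}$ values. This is impossible, since each of its $k+1$ components takes at most $K$ values. □

**3.8 Corollary. (Width of probabilistic completeness)** Let $\mathrm{wd}(n)$ be the least $k$ such that $|f_\varphi|_T^k=|f_\varphi|_T$ for every crisp $\varphi$ and every theory $T$ of at most $n$ bounds. For $n\ge2$,
$$\log_2n-\log_2\log_2n-3\le\mathrm{wd}(n)\le\log_2n+O(1).$$

*Proof.* The upper bound is Theorem 3.2. Let $k$ be the integer part of the left side. If $k\ge1$, then $6k2^k\le n$, so $\mathrm{wd}(n)>k$ by Theorem 3.7. Otherwise use $\mathrm{wd}(n)\ge1$. □

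The loss exhibited in Theorem 3.7 is small. With slightly more premises it becomes total.

**3.9 Theorem.** For every $k\ge1$ there are a consistent theory $T$ of $O(k^52^k)$ bounds and a crisp $\varphi$ such that
$$|f_\varphi|_T=1,\qquad |f_\varphi|^k_T=0.$$

*Proof.* Keep the notation of Theorem 3.7.

**(1) An estimate of $\varepsilon$.** We use the following fact. If $y$ lies in the span of at most $k$ integer vectors of norm at most $G$, where $G\ge1$, then it is a combination of them with coefficients of absolute value at most $G^k\|y\|$. Indeed, a basis chosen among them has Gram determinant at least 1. So each basis vector is at distance at least $G^{-k}$ from the span of the others.

The functions $x_1,\dots,x_n$ form a basis of $L$. Their Gram matrix is $aI+bJ$, where $J$ is the all-ones matrix and $a,b\le2^n$ are positive integers. Hence, with $D=a(a+nb)$, every vector $D\bar1_\psi$ is integral. Each $\bar V$ is therefore spanned by at most $k$ integer vectors of norm at most $G=D2^{n/2}=2^{O(n)}$. The fact above gives (ii) with constant $kG^{k+1}$.

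For (iii), choose at most $k$ of the spaces $\bar V_t$ that already cut out the intersection $U$ from $\bar V_0$. For each of them, $\delta_t\Pi_{V_t}$ is an integer matrix, where $\delta_t\le G^{2k}$ is a Gram determinant. The linear map
$$h\longmapsto\big(\delta_t(h-\Pi_{V_t}h)\big)_t$$
has kernel $U$ on $\bar V_0$. It sends the spanning vectors of $\bar V_0$ to integer vectors of norm $G^{O(k)}$. By the fact above, the image of $h$ is a combination of their images with coefficients at most $G^{O(k^2)}\max_t\operatorname{dist}(h,\bar V_t)$. Subtracting the same combination of the spanning vectors from $h$ gives an element of $U$.

So we may take $\kappa=2^{O(nk^2)}$. Lemma 3.6 then applies with $\varepsilon=2^{1-m}$, for some $m\ge2$ with $m=O(nk^4)$.

**(2) Amplification.** Put $r_0=2^{-m}$ and $r_j=r_0+\dots+r_{j-1}$ for $1\le j\le m$. Then $r_{m-1}=\frac14$, $r_m=\frac12$ and $\sum_jr_j=1$.

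Take satisfiable, mutually exclusive and jointly exhaustive formulas $\theta_0,\dots,\theta_m,\zeta_0,\dots,\zeta_m$ in new variables. Let $T$ express the following equations, each by two bounds:
$$\begin{aligned}
P(\theta_j\vee\zeta_j)&=r_j&&(0\le j\le m),\\
P(\theta_0\vee\dots\vee\theta_{j-1}\vee\zeta_j)&=r_j&&(1\le j\le m),\\
P(\zeta_m\wedge\neg\eta)&=0,\\
P((\zeta_m\wedge p_i)\vee\theta_{m-1})&=\tfrac14&&(i<n),\\
P((\zeta_m\wedge\neg p_n)\vee\theta_{m-1}\vee\zeta_0)&=\tfrac14.
\end{aligned}$$
These are $O(n+m)=O(k^52^k)$ bounds. Put $\varphi=\theta_0\vee\dots\vee\theta_m$.

In a model, write $P(\zeta_0)=tr_0$. The first two lines give $P(\zeta_j)=tr_j$ and $P(\theta_j)=(1-t)r_j$ for all $j$. The next two give $P(\zeta_m\wedge\neg p_n)=t/4$. The last then forces $t=0$. Conversely, any probability with $P(\theta_j)=r_j$ for all $j$ is a model. So $T$ is consistent and $|f_\varphi|_T=1$.

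Fix the new variables on $\Omega$ so that $\zeta_m$ is true, and take the local model of Lemma 3.6. Let $\nu$ put mass $r_j$ on an evaluation satisfying $\zeta_j$, for each $j<m$. Replacing every $P$ by $\frac12P+\nu$ gives another $k$-local model. All the premises hold in it, the last one because $\frac12(\frac12-\varepsilon)+r_0=\frac14$. It gives $\varphi$ probability 0, so Lemma 3.4 completes the proof. □

**3.10 Remark.** Lemma 3.4 uses only that each inference is sound for every probability and involves at most $k$ atoms altogether. The lower bounds therefore survive the addition of any connectives, any sound axioms and any rules of this kind.

## 4 Extensions to the other two logics

### (a) Conditional premises

Following [HGE], a *conditional bound* is a premise $(\bar\alpha\otimes f_\varphi\to f_{\varphi\wedge\psi},1)$. It expresses $P(\psi\mid\varphi)\ge\alpha$ when $P(\varphi)>0$.

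By Corollary 2.5, width $2n+O(1)$ suffices for $n$ such premises and an atomic conclusion. We show that this order cannot be improved. The example is a weighted pigeonhole principle on an expander, a kind of graph familiar from resolution width [Ben-Sasson and Wigderson, 2001].

**4.1 Theorem.** For every $k\ge2$ there are a consistent theory $T$ of $O(k)$ conditional bounds and a variable $q$ such that $|f_q|^k_T<|f_q|_T$ in $FP^+$.

*Proof.*

**(1) The theory.** By [Marcus, Spielman and Srivastava, 2015], successive 2-lifts of $K_{3,3}$ give connected cubic bipartite graphs with $9\cdot2^j$ edges and second eigenvalue at most $2\sqrt2$. By the standard eigenvalue bound, every set $C$ of at most half the vertices has at least $(3-2\sqrt2)|C|/2\ge|C|/12$ outgoing edges. A connected cubic bipartite graph has no bridge, and hence no cut vertex.

Put $s=3480k+1$. Choose such a graph $H$ with edges $1,\dots,n-1$, where $3s<n=O(k)$. Give each vertex a weight $w_u\in[1,1+\frac1{2n}]$, to be fixed below. Let $W_1,W_2$ be the total weights of the two sides.

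For each vertex $u$, take three satisfiable, exclusive and exhaustive formulas $\chi_{u,e}$ in two variables of its own. Read $\chi_{u,e}$ as "$u$ chooses the incident edge $e$". For $e=uv$ with $u$ on the first side, put
$$\varphi_e=q\wedge\chi_{u,e},\qquad\psi_e=\neg q\wedge\chi_{v,e},\qquad\gamma_e=w_u1_{\varphi_e}-w_v1_{\psi_e}.$$
Put $\gamma_n=W_21_{\neg q}-W_11_q$. Then $\sum_i\gamma_i=0$ identically.

Let $T$ consist of the conditional bounds
$$P(q\mid\varphi_e\vee\psi_e)\ge\frac{w_v}{w_u+w_v}.$$
They say that $E_P\gamma_e\ge0$, and so they imply $P(q)\ge W_2/(W_1+W_2)$.

Let $\Omega$ contain one evaluation for each value of $q$ and each system of choices. There are numbers $F_e>0$ with $\sum_{e\ni u}F_e=w_u/W_j$ for each vertex $u$ on side $j$. To find them, start with $F_e=1/(n-1)$. The errors sum to zero on each side and have total absolute value at most $1/n$. Correcting them along a spanning tree changes each $F_e$ by at most $1/n$.

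Define $\mu$ by independent choices: $q$ has probability $W_2/(W_1+W_2)$, and a vertex $u$ on side $j$ chooses $e$ with probability $F_eW_j/w_u$. Then $\mu$ is strictly positive and all $E_\mu\gamma_i$ vanish. In particular, $T$ is consistent.

Let $g\in L$ have coefficient vector $\lambda$. Fix $q$ true for the first side, or false for the second. Changing the choice of a vertex $u$ on that side changes $g$ by a *step* $\pm w_u(\lambda_e-\lambda_{e'})$. Steps at different vertices of that side add. Since $H$ is connected and $\gamma_n\ne0$, it follows that $\sum_i\gamma_i=0$ is the only relation.

**(2) Few values imply few coefficients.** We claim that, for suitable rational weights, every $g\in L$ with at most $4^k$ values has a coefficient vector with at most $s$ nonzero entries. First take algebraically independent real weights.

On one side, choose a maximal family of steps at distinct vertices that is linearly independent over $\mathbb Q$. A family of size $j$ produces $2^j$ values of $g$, so $j\le2k$. All steps at the other vertices of that side lie in its span. The steps at any one vertex span dimension at most 2. So the steps on both sides together span dimension at most $8k$.

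The field $\mathbb F$ generated by the steps thus has transcendence degree at most $8k$. Hence there is a set $D$ of at most $8k$ vertices such that the remaining weights are algebraically independent over $\mathbb F$.

Sum the differences of $\lambda$ around a cycle of $H-D$. This gives $\sum_u c_u/w_u=0$, where each $c_u\in\mathbb F$ is a step. All the $c_u$ must vanish. So $\lambda$ is constant on every cycle of $H-D$, and hence on the edges of every block of $H-D$.

The blocks, including bridges and isolated vertices, are the bags of a tree decomposition. Some block $Z$ is therefore a balanced separator: every component $C$ of $H-D-Z$ contains at most half the vertices of $H$.

By maximality of a block, $C$ has at most one neighbour in $Z$. As $H$ has no cut vertex, the number $d_C$ of edges from $C$ to $D$ is positive. Expansion gives
$$|C|\le12(d_C+3)\le48d_C.$$
Since $\sum_Cd_C\le3|D|$, at most $145|D|$ vertices and $435|D|\le3480k$ edges lie outside $Z$. Subtracting the common value of $\lambda$ on $Z$, and allowing for the entry $\lambda_n$, leaves at most $s$ nonzero entries.

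For fixed $H$ and $k$, the claim is a first-order statement about the weights in the ordered field of reals. By quantifier elimination, it depends only on the signs of finitely many nonzero polynomials with rational coefficients. None of these vanishes at algebraically independent weights. The claim therefore holds at nearby rational weights, which we now fix.

**(3) The local model.** Condition (A) follows from the claim. In a chain, each $g_t-g_0$ takes at most $4^k$ values, so it has a coefficient vector $\Lambda_t$ with at most $s$ nonzero entries, and $\Lambda_0=0$. The vector
$$\Lambda_t-\Lambda_{t-1}-\lambda(g_t-g_{t-1})$$
is constant and has at most $3s<n$ nonzero entries, so it vanishes. The sum in (B) is therefore $\Lambda_m$, which has a zero entry.

Apply Lemma 3.6. The two atoms of the premise for $e$ span a space containing $\gamma_e$, so all the premises hold in the local model. Also $\gamma_n\in V_{\{q\}}$. By Lemma 3.4,
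$$|f_q|^k_T\le\frac{W_2-\varepsilon}{W_1+W_2}<\frac{W_2}{W_1+W_2}=|f_q|_T.\qquad\square$$

### (b) Necessity premises

The logic $FPS$ replaces (FP3) and (FP4) by $\neg f_{false}$ and $(f_\varphi\wedge f_\psi)\leftrightarrow f_{\varphi\wedge\psi}$.

For a consistent finite set of bounds, $|f_\varphi|_T$ is the largest $r$ such that the premises of degree at least $r$ classically entail $\varphi$, or 0 if there is none [Dubois, Lang and Prade, 1994; HGE, 4.8]. Conjoining these premises one at a time and then using (FP2) proves this bound in width 3. For an inconsistent set, the same procedure proves a positive bound on $f_{false}$, from which every bound follows.

## 5 Conclusions and open problems

For $n$ unconditional bounds, the completeness theorem for $FP$ remains true when each line is limited to $\log_2n+O(1)$ atoms. The leading constant cannot be lowered. At width $\log_2n-5\log_2\log_2n-O(1)$, a certain event may have no provable positive probability. Conditional bounds raise the worst-case width to $\Theta(n)$.

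Two questions are left open:

- whether $\mathrm{wd}(n)=\log_2n+O(1)$, the present loss coming from the verification of (B) in Theorem 3.7;
- what narrowness costs in length, since the number of rounds in Theorem 3.2 can be exponential in $n$.

### References

- R. Aharoni, P. Duchet and B. Wajnryb (1984). Successive projections on hyperplanes. *J. Math. Anal. Appl.* 103.
- S. Amarger, D. Dubois and H. Prade (1991). Constraint propagation with imprecise conditional probabilities. *Proc. UAI*.
- A. Atserias and V. Dalmau (2008). A combinatorial characterization of resolution width. *J. Comput. System Sci.* 74.
- P. Baldi, P. Cintula and C. Noguera (2020). Classical and fuzzy two-layered modal logics for uncertainty: translations and proof-theory. *Int. J. Comput. Intell. Syst.* 13.
- E. Ben-Sasson and A. Wigderson (2001). Short proofs are narrow: resolution made simple. *J. ACM* 48.
- D. Dubois, J. Lang and H. Prade (1994). Possibilistic logic. *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3.
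- F. Eisenbrand and R. Weismantel (2018). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *Proc. SODA*.
- R. Fagin, J. Halpern and N. Megiddo (1990). A logic for reasoning about probabilities. *Inform. and Comput.* 87.
- A. Frisch and P. Haddawy (1994). Anytime deduction for probabilistic logic. *Artificial Intelligence* 69.
- P. Hájek (1998). *Metamathematics of Fuzzy Logic*. Kluwer.
- P. Hájek, L. Godo and F. Esteva (1995). Fuzzy logic and probability. *Proc. UAI*; arXiv:1302.4953.
- P. Hájek and S. Tulipani (2001). Complexity of fuzzy probability logics. *Fund. Inform.* 45.
- B. Kirchheim, E. Kopecká and S. Müller (2009). Do projections stay close together? *J. Math. Anal. Appl.* 350.
- T. Lukasiewicz (1999). Probabilistic deduction with conditional constraints over basic events. *J. Artificial Intelligence Res.* 10; arXiv:1105.5461.
- A. Marcus, D. Spielman and N. Srivastava (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182.
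- R. McNaughton (1951). A theorem about infinite-valued sentential logic. *J. Symbolic Logic* 16.
- R. Meshulam (1996). On products of contractions. *Discrete Math.* 154.
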